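# A Short Proof of Global Optimality for Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhandari and Russo showed that the policy gradient objective has no suboptimal stationary points when the policy class is closed under policy improvement and the single period objective has none. We give a short, self-contained proof for general state and action spaces. It tests a suboptimal policy against one competitor, which switches to the optimal policy wherever doing so for one period helps. The proof uses no Bellman optimality operator, greedy policy or likelihood ratio bound, and it removes the measurable selection assumption. The differentiability hypothesis must be read jointly in its two arguments, as the original proof implicitly does. An example shows that the theorem is false otherwise.

## 1 Introduction

Policy gradient methods search a parameterized family of policies by descending the expected discounted cost $\ell$. Since $\ell$ is rarely convex, the search may end at a poor stationary point. The main theorem of Bhandari and Russo (2024, Theorem 1), whose paper we call BR, rules this out under two structural conditions. The policy class should be closed under policy improvement, and the single period problem solved by policy iteration should have no suboptimal stationary points.

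BR prove this by showing that a stationary policy solves Bellman's optimality equation on average, and then that such solutions are optimal. The optimality equation can be avoided. Their opening example suggests how.

**Example 1** (BR, Example 1). An agent moves between a left and a right state. Staying left costs 1, staying right costs 0, and moving costs 2. The discount factor is $0.8$, so always going right is optimal. Always going left has cost-to-go 5 from the left state and 6 from the right. If that policy imitates the optimal one for a single period, its cost rises by $1.8$ in the left state and falls by $1.2$ in the right. Imitating everywhere may therefore look bad, but imitating *only in the right state* is a sure improvement.

Every suboptimal policy admits an improvement of this form. Closure then supplies one at least as good inside the policy class, and this rules out stationarity.

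### 1.1 Our Contribution

Section 4.2 proves the theorem from the definitions, using one telescoping sum, the chain rule and the switch just described. The first two steps are known. The third replaces everything else in the original argument:

- the Bellman-type equation for stationary points (BR, Lemma 7);
- the on-average Bellman equation (BR, Lemma 8);
- the optimality operator on which the latter rests, together with the measurable selection assumption that makes it well defined (BR, Assumption 2).

We never minimize over actions, so the only measurability fact the switch needs is that two Borel maps can be joined along a Borel set. Section 4.3 uses the same switch to recover the gradient dominance and approximate closure theorems (BR, Theorems 2 and 5) with their original constants.

### 1.2 Scope of this work

One hypothesis differs from the printed statement. Condition 0 of BR asks that a function of two parameters be smooth in each separately. Their proof of the policy gradient formula (Lemma 6) then expands its total derivative, which separate smoothness does not justify. We state the condition in its joint form.

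Some such correction is unavoidable: Appendix A gives a problem that meets every printed hypothesis and has a suboptimal strict local minimum. Remark 1 shows that our argument covers every instance in which the gradient formula of BR is valid. Throughout, statements and numbering refer to the arXiv version of BR. We do not revisit their finite horizon theorem or their applications.

### 1.3 Related Literature

**Proofs through the Bellman error.** Identity (3) below is the performance difference lemma of Kakade and Langford (2002). They, Scherrer and Geist (2014), and Agarwal et al. (2021, Lemma 4.1) use it to bound the optimality gap by the improvement a greedy policy offers. These proofs are short, but they optimize over actions state by state and require a bounded likelihood ratio. They also reach stationary points only for convex sets of policies. The theorem of BR allows nonconvex classes and assumes only absolute continuity. The gradient formula goes back to Sutton et al. (1999) and Marbach and Tsitsiklis (2001), and we derive it from (3) as BR do.

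**Proofs through test policies.** Changing a policy only where the change helps is the classical idea of policy improvement (Howard, 1960; Blackwell, 1965). The same pasting is used to interchange minimization and integration (Rockafellar and Wets, 1998, Theorem 14.60). The closest argument we know is that of Hu, Yu and Xia (2026, Theorem 3) for finite horizon tabular problems with the direct parameterization. They test stationarity against a policy for each stage, state and action, and remark that the approach extends to infinite horizons. Here single states may have measure zero and test policies may lie outside the class. Our observation is that one test policy, built from the optimal one, is enough.

## 2 Problem formulation

Consider a Markov decision process with state space $\mathcal S$, feasible action sets $\mathcal A_s$, cost $g$, transition kernel $P$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. The state space and the set of feasible state-action pairs are Borel subsets of Euclidean spaces, $g$ is bounded and Borel, and $P$ is a Borel stochastic kernel. Let $\Pi$ be the set of Borel maps $\pi$ with $\pi(s)\in\mathcal A_s$ for all $s$. Randomization is modeled by letting actions be probability vectors.

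**Loss function.** A policy $\pi\in\Pi$ has cost-to-go, loss and discounted occupancy measure

$$
J_\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t g(s_t,\pi(s_t)),\qquad
\ell(\pi)=(1-\gamma)\int J_\pi\,d\rho,\qquad
\eta_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_\rho(s_t\in\cdot).
$$

The term $t=0$ shows that $\eta_\pi\ge(1-\gamma)\rho$. Set

$$
Q_\pi(s,a)=g(s,a)+\gamma\int J_\pi(s')\,P(ds'\mid s,a).
$$

Conditioning on the first transition gives $Q_\pi(s,\pi(s))=J_\pi(s)$.

The policy class is $\{\pi_\theta:\theta\in\Theta\}\subset\Pi$, where $\Theta\subset\mathbb R^d$ is convex. We write $\theta$ for $\pi_\theta$ in arguments and subscripts.

**Exploratory initial distribution.** The following is assumed throughout.

**Assumption 1.** Some minimizer $\pi^*$ of $\ell$ over $\Pi$ satisfies $\eta_{\pi^*}\ll\rho$.

The optimal policy in Assumption 1 of BR is such a minimizer.

## 3 Background on stationary points

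A point $x\in\Theta$ is *stationary* for $f$ if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in\Theta$. Since $\Theta$ is convex, every minimizer of a differentiable function is stationary. At boundary points, differentiability refers to an extension to an open neighborhood. The inner products above do not depend on the extension.

The function $f$ is *$(c,\mu)$-gradient dominated* if, for all $x\in\Theta$,

$$
f(x)-\inf_\Theta f\le-\inf_{y\in\Theta}\Big[c\,\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|_2^2\Big].\tag{1}
$$

## 4 General results

### 4.1 Conditions on the single period objective

The weighted policy iteration objective is $\mathcal B(\pi\mid\eta,J_\theta)=\int Q_\theta(s,\pi(s))\,\eta(ds)$. Abbreviate

$$
b_\theta(\pi)=\mathcal B(\pi\mid\eta_\theta,J_\theta),\qquad
F_\theta(u,v)=\mathcal B(\pi_u\mid\eta_v,J_\theta),
$$

so that $b_\theta(u)=F_\theta(u,\theta)$. The conditions are numbered as in BR, and each is required for every $\theta\in\Theta$.

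**Condition 0** (Differentiability). $F_\theta$ is continuously differentiable near $(\theta,\theta)$.

**Condition 1** (Closure). Some $u\in\Theta$ satisfies $b_\theta(u)\le b_\theta(\pi)$ for all $\pi\in\Pi$.

**Condition 2.A** (Stationary points). Every stationary point of $u\mapsto b_\theta(u)$ minimizes it over $\Theta$.

**Condition 2.B** (Gradient dominance). The function $u\mapsto b_\theta(u)$ is $(c,\mu)$-gradient dominated.

### 4.2 Optimality of stationary points

**Theorem 1.** *Under Conditions 0, 1 and 2.A, $\ell$ is continuously differentiable, and $\theta\in\Theta$ is stationary for $\ell$ exactly when $\ell(\theta)=\ell(\pi^*)$.*

*Proof.* Fix $\theta\in\Theta$. For $\pi\in\Pi$, define the bounded Borel function

$$
A_\pi(s)=Q_\theta(s,\pi(s))-J_\theta(s).\tag{2}
$$

It vanishes wherever $\pi$ agrees with $\pi_\theta$.

*Step 1: Telescope.* By the Markov property,

$$
\mathbb E^\pi_\rho[A_\pi(s_t)]=\mathbb E^\pi_\rho\big[g(s_t,\pi(s_t))+\gamma J_\theta(s_{t+1})-J_\theta(s_t)\big].
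$$

Multiply by $(1-\gamma)\gamma^t$ and sum over $t$. Since $J_\theta$ is bounded, its terms telescope, leaving

$$
\int A_\pi\,d\eta_\pi=\ell(\pi)-\ell(\theta).\tag{3}
$$

*Step 2: Differentiate.* For $\pi=\pi_u$, identity (3) reads $\ell(u)=\ell(\theta)+F_\theta(u,u)-F_\theta(\theta,u)$. By Condition 0, $\ell$ is continuously differentiable near $\theta$. At $u=\theta$ the derivatives in the second argument cancel, so

$$
\nabla\ell(\theta)=\nabla_u b_\theta(u)\big|_{u=\theta}.\tag{4}
$$

*Step 3: Switch.* Suppose $\ell(\theta)>\ell(\pi^*)$, and let $M=\{s:A_{\pi^*}(s)<0\}$. By (3), $\eta_{\pi^*}(M)>0$. Assumption 1 gives $\rho(M)>0$, and hence $\eta_\theta(M)>0$. Let $\sigma\in\Pi$ equal $\pi^*$ on $M$ and $\pi_\theta$ elsewhere. With $u$ as in Condition 1,

$$
b_\theta(u)-b_\theta(\theta)\;\le\; b_\theta(\sigma)-b_\theta(\theta)\;=\;\int_M A_{\pi^*}\,d\eta_\theta\;<\;0 .
$$

By Condition 2.A, $\theta$ is not stationary for $b_\theta$. By (4), it is not stationary for $\ell$.

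Conversely, if $\ell(\theta)=\ell(\pi^*)$, then $\theta$ minimizes $\ell$ and is stationary. $\square$

**Remark 1** (How much smoothness is used). Condition 0 enters only in Step 2. The equivalence therefore holds at every $\theta$ where (4) holds, for whatever reason. Differentiability of $F_\theta$ at the single point $(\theta,\theta)$ is enough. Since (4) is the formula of Lemma 6 in BR, on which their proof relies, no case covered by their argument is lost.

**Remark 2** (Measurable selection). Assumption 2 of BR requires a greedy policy for every bounded Borel function $J$. This can fail for very simple deterministic dynamics. Let states and actions lie in $[0,1]$, let the next state equal the action, and let $g=0$. No action is greedy for the function with $J(0)=1$ and $J(s)=s$ for $s>0$. Theorem 1 does not exclude such dynamics.

### 4.3 Gradient dominance and approximate closure

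The switch also gives quantitative bounds. Call the class *$\epsilon$-closed* if $\inf_{u\in\Theta}b_\theta(u)\le b_\theta(\pi)+\epsilon$ for all $\theta\in\Theta$ and $\pi\in\Pi$. This is Condition 5 of BR, and Condition 1 implies it with $\epsilon=0$.

Write $x^-=\max\{-x,0\}$, and recall that $A_\pi$ depends on $\theta$. Let $\kappa_\rho\ge0$ be the smallest constant such that

$$
\ell(\theta)-\ell(\pi^*)\le\kappa_\rho\,\sup_{\pi\in\Pi}\int A_\pi^-\,d\rho\qquad\text{for all }\theta\in\Theta,\tag{5}
$$

with $\kappa_\rho=\infty$ if there is none.

Under the assumptions of BR, this is their effective concentrability coefficient. Indeed, with $TJ_\theta(s)=\min_aQ_\theta(s,a)$, we have $A_\pi^-\le J_\theta-TJ_\theta$, with equality for a greedy $\pi$. So (5) becomes their defining inequality, $(1-\gamma)\|J_\theta-J_{\pi^*}\|_{1,\rho}\le\kappa_\rho\|J_\theta-TJ_\theta\|_{1,\rho}$.

**Theorem 2.** *Suppose Condition 0 holds and $K=\kappa_\rho/(1-\gamma)$ is finite.*

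*(a) Under Conditions 1 and 2.B, $\ell$ is $(Kc,K\mu)$-gradient dominated.*

*(b) If the class is $\epsilon$-closed and Condition 2.A holds, every stationary point $\theta$ of $\ell$ satisfies $\ell(\theta)-\ell(\pi^*)\le K\epsilon$.*

*Proof.* Fix $\theta\in\Theta$ and $\pi\in\Pi$. Let $\sigma$ equal $\pi$ on $\{A_\pi<0\}$ and $\pi_\theta$ elsewhere. For an $\epsilon$-closed class,

$$
(1-\gamma)\int A_\pi^-\,d\rho\le\int A_\pi^-\,d\eta_\theta=b_\theta(\theta)-b_\theta(\sigma)\le b_\theta(\theta)-\inf_\Theta b_\theta+\epsilon .
$$

Taking the supremum over $\pi$ and using (5) gives

$$
\ell(\theta)-\ell(\pi^*)\le K\Big(b_\theta(\theta)-\inf_\Theta b_\theta+\epsilon\Big).
$$

We conclude as BR do. For (a), take $\epsilon=0$, apply (1) to $b_\theta$ at $\theta$, substitute (4), and use $\ell(\pi^*)\le\inf_\Theta\ell$. For (b), formula (4) and Condition 2.A give $b_\theta(\theta)=\inf_\Theta b_\theta$. $\square$

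## 5 Conclusion

A suboptimal policy can be improved for one period by copying the optimal policy on a suitable set of states. An exploratory initial distribution gives that set positive weight, closure matches the improvement within the class, and the condition on the single period objective turns it into a descent direction. Bellman's optimality equation plays no part. The one analytic requirement is the policy gradient formula, which needs more than separate differentiability.

## Appendix A. On the insufficiency of separate differentiability

As printed in BR, Condition 0 asks only that $u\mapsto F_\theta(u,\theta)$ and $v\mapsto F_\theta(\theta,v)$ be continuously differentiable near $\theta$. We show that Theorem 1 fails under that reading. Nothing in Section 4 depends on this appendix.

The idea is that one voter cannot overturn two who agree. A change of policy can then alter the outcome when made in all periods, yet have no effect when made in any single period.

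**Example 2.** Every action set is $[0,1]$, and an action is the probability of answering "yes". There are a start state $s_\circ$, a costless absorbing state $\tau$, and voting states $(\omega,w)$, where $\omega\in[0,1]$ and $w$ lists zero, one or two earlier votes.

- At $s_\circ$, "no" leads to $\tau$ and "yes" leads to $(\omega,\emptyset)$ with $\omega$ uniform on $[0,1]$. There is no cost.
- At a voting state with fewer than two votes, the answer is appended to $w$ at no cost.
- At a voting state with two votes, the answer is the third vote. The agent pays 4 if the majority is "yes" and 1 otherwise, and moves to $\tau$.

Let $\rho$ be uniform on $\{s_\circ,\tau\}$. For $|\theta|<1$, the policy $\pi_\theta$ plays $\theta^2$ at $s_\circ$, plays $\mathbf 1\{\omega>\theta^2\}$ at voting states, and plays $0$ at $\tau$. Take $\Theta=[0,9/10]$.

**The standing assumptions hold.** Expected costs and transitions are affine in the action. Comparing actions $0$ and $1$ therefore gives a Borel greedy policy for any bounded Borel $J$, as Assumption 2 of BR requires. Every optimal policy answers "no" at $s_\circ$. Hence $\ell(\pi^*)=0$ and $\eta_{\pi^*}$ is supported on $\{s_\circ,\tau\}$, which gives Assumption 1.

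**The printed conditions hold.** Put $\varphi(m)=4-3m$ and $\lambda=(1-\gamma)\gamma^3/2$. If the three votes are cast by $\pi_x,\pi_y,\pi_z$, the majority is "yes" exactly when $\omega$ exceeds the median of $x^2,y^2,z^2$. The expected payment is then $\varphi(\operatorname{med}(x^2,y^2,z^2))$.

Period $t$ contributes to $F_\theta(u,v)$ through trajectories that follow $\pi_v$ before $t$, $\pi_u$ at $t$, and $\pi_\theta$ afterwards. Adding the contributions of $t=0,1,2,3$ gives

$$
F_\theta(u,v)=\lambda\Big[u^2\varphi(\theta^2)+v^2\varphi(\theta^2)+v^2\varphi\big(\operatorname{med}(v^2,u^2,\theta^2)\big)+v^2\varphi(v^2)\Big].
$$

In particular,

$$
F_\theta(u,\theta)=\lambda\varphi(\theta^2)\,(u^2+3\theta^2),\qquad
F_\theta(\theta,v)=\lambda\big[(\theta^2+2v^2)\varphi(\theta^2)+v^2\varphi(v^2)\big].
$$

Both are polynomials on $(-1,1)$, so the printed Condition 0 holds. The first is $b_\theta(u)$. It is $2\lambda$-strongly convex because $\varphi\ge1$ on $[0,1]$, so Conditions 2.A and 2.B hold.

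At $\eta_\theta$-almost every voting state, the two other votes, past or future, both equal $\mathbf 1\{\omega>\theta^2\}$. There $Q_\theta$ does not depend on the action. At $s_\circ$, the action $0$ minimizes $Q_\theta$. So $\pi_0$ minimizes $b_\theta$ over $\Pi$, and Condition 1 holds.

**The conclusion fails.** We have

$$
\ell(\theta)=\lambda\theta^2(4-3\theta^2),\qquad \ell'(\theta)=4\lambda\theta(2-3\theta^2).
$$

The interior point $\sqrt{2/3}$ is stationary, and the endpoint $9/10$ is a strict local minimum on $\Theta$. Both have positive loss, while $\ell(\pi^*)=0$. Formula (4) fails at every $\theta>0$, since its right side equals $\ell'(\theta)+6\lambda\theta^3$.

Finally, the supremum in (5) equals $J_\theta(s_\circ)/2$, so $\kappa_\rho=1-\gamma$ is finite. Theorems 2 and 5 of BR therefore need the same correction.
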